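# A Counting Proof of the Uniform Lower Error Bound for Half-space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer and Pontil showed that a unitarily invariant algorithm with fewer examples than dimensions makes a large error on every target half-space, except with exponentially small probability. This note derives their theorem, with the same constants and including its extension to non-uniform marginals, from a union bound over $2^m$ spherical caps. The proof is self-contained. It uses neither the span of the sample nor a concentration inequality for random projections.

## 1 Introduction

Our subject is the following theorem of Maurer and Pontil [6], in which $\sigma$ is the uniform distribution on the unit sphere $\mathcal S\subset\mathbb R^N$.

**Theorem 1.** *Let $1\le m<N$, and let the learning algorithm $f:\mathcal S^m\times\{-1,1\}^m\to\mathcal S$ satisfy*

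$$f(V\mathbf x,\mathbf y)=Vf(\mathbf x,\mathbf y)\quad\text{for all unitary }V\text{ on }\mathbb R^N.\tag{1}$$

*Then, for all $u\in\mathcal S$ and $t\ge0$,*

$$\Pr_{\mathbf x\sim\sigma^m}\left\{\mathrm{err}_{\sigma,u}\big(f(\mathbf x,u(\mathbf x))\big)<\frac1\pi\sqrt{\frac{N-m}{N}}-t\right\}\le e^{-N(t\pi)^2}.$$

The vector $u(\mathbf x)$ lists the labels that the target $u$ gives to the sample $\mathbf x$, and $\mathrm{err}_{\sigma,u}$ is the probability of misclassifying a fresh point.

In [6] the square root arises as the typical distance from $u$ to the span of the sample. The exponential comes from the tail estimate behind the Johnson–Lindenstrauss lemma. It turns out that both can be obtained from a cruder fact: once the inputs are fixed, the algorithm has at most $2^m$ possible outputs. This gives

$$\Pr_{\mathbf x\sim\sigma^m}\left\{\mathrm{err}_{\sigma,u}\big(f(\mathbf x,u(\mathbf x))\big)<\frac r\pi\right\}\le 2^{m-1}(\sin r)^{N-1},\qquad 0<r\le\frac\pi2.\tag{2}$$

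Counting label vectors is a classical device [1]. The point of this note is that (2) is stronger than Theorem 1 for every choice of $N$, $m$ and $t$.

Section 2 fixes notation. Section 3 contains the whole proof, carried out for the more general statement of [6] in which the marginal has a density (Theorem 2). Section 4 gives credits and compares the two proofs, and Section 5 revisits the application to domain knowledge.

## 2 Notation

Throughout, $N\ge2$ and $m\ge1$. A unitary map of $\mathbb R^N$ is an orthogonal one, and it acts on a sample $\mathbf x=(x_1,\dots,x_m)\in\mathcal S^m$ entry by entry. Learning algorithms are measurable, and those satisfying (1) are called *symmetric*. (For $m=0$ there are none, as $V=-I$ shows.)

For $u,x\in\mathcal S$ put $u(x)=1$ if $\langle u,x\rangle>0$, and $u(x)=-1$ otherwise. Put $u(\mathbf x)=(u(x_1),\dots,u(x_m))$. For a probability measure $\mu$ on $\mathcal S$, let

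$$\mathrm{err}_{\mu,u}(v)=\mu\{x:u(x)\ne v(x)\}.$$

If $\rho(u,v)\in[0,\pi]$ denotes the angle between $u$ and $v$, then

$$\mathrm{err}_{\sigma,u}(v)=\rho(u,v)/\pi.\tag{3}$$

Indeed, the projection of $x\sim\sigma$ onto a plane containing $u$ and $v$ has a uniformly distributed direction, and the labels differ on two arcs of directions, each of length $\rho(u,v)$.

The *cap* of radius $r$ about $v$ is the set $\{w\in\mathcal S:\rho(w,v)<r\}$. Its $\sigma$-measure does not depend on $v$ and is denoted by $c(r)$.

## 3 Proofs

A symmetric algorithm finds all targets equally hard, so the target may be drawn at random after the inputs are fixed. To be learned well, it must then fall into one of $2^m$ given caps.

**Proposition 1.** *If $f$ is symmetric, then for all $u\in\mathcal S$ and $r>0$,*

$$\Pr_{\mathbf x\sim\sigma^m}\big\{\rho\big(u,f(\mathbf x,u(\mathbf x))\big)<r\big\}\le 2^m c(r).$$

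*Proof.* Call the left side $p(u)$. Replacing $(u,\mathbf x)$ by $(Vu,V\mathbf x)$, with $V$ unitary, leaves the labels unchanged. By (1) it therefore leaves the angle between target and hypothesis unchanged. Since $V\mathbf x$ has the same law as $\mathbf x$, we get $p(Vu)=p(u)$. So $p$ is constant on $\mathcal S$, and by Fubini's theorem

$$p(u)=\mathbb E_{w\sim\sigma}\,p(w)=\mathbb E_{\mathbf x\sim\sigma^m}\,\sigma\big\{w:\rho\big(w,f(\mathbf x,w(\mathbf x))\big)<r\big\}.$$

For each $\mathbf x$, the set on the right is covered by the $2^m$ caps of radius $r$ about the points $f(\mathbf x,\mathbf y)$, $\mathbf y\in\{-1,1\}^m$. □

**Lemma 1.** *For $0<r\le\pi/2$ we have $c(r)\le\frac12(\sin r)^{N-1}$.*

*Proof.* A hemisphere is the graph of $\sqrt{1-\|z\|^2}$ over the unit ball of $\mathbb R^{N-1}$, with area element $dz/\sqrt{1-\|z\|^2}$. The cap of radius $r$ about its pole is the part above $\|z\|<h$, where $h=\sin r\le1$. Its area is

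$$\int_{\|z\|<h}\frac{dz}{\sqrt{1-\|z\|^2}}=h^{N-1}\int_{\|z\|<1}\frac{dz}{\sqrt{1-h^2\|z\|^2}}\le h^{N-1}\int_{\|z\|<1}\frac{dz}{\sqrt{1-\|z\|^2}},$$

and the last integral is half the area of $\mathcal S$. □

Together with (3), these two statements prove (2). We turn to the main result, whose case $a=b=1$ is Theorem 1.

**Theorem 2.** *Let $m<N$, and let $\mu$ be a probability measure on $\mathcal S$ with a density $\eta$ relative to $\sigma$ such that $0<a\le\eta\le b$ almost everywhere. If $f$ is symmetric, then for all $u\in\mathcal S$ and $t\ge0$,*

$$\Pr_{\mathbf x\sim\mu^m}\left\{\mathrm{err}_{\mu,u}\big(f(\mathbf x,u(\mathbf x))\big)<\frac a\pi\sqrt{\frac{N-m}{N}}-t\right\}\le\exp\left(-N\Big(\frac{t\pi}{a}\Big)^2+m\ln b\right).$$

*Proof.* Put $n=N-1$, $k=N-m$ and $r=\sqrt{k/N}-t\pi/a$. The event in question is that the error is less than $ar/\pi$. It is empty if $r\le0$, so we may assume $0<r<1$. Since $\mathrm{err}_{\mu,u}\ge a\,\mathrm{err}_{\sigma,u}$ and $\mu^m\le b^m\sigma^m$, inequality (2) bounds its probability by $b^mQ$, where

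$$Q=2^{m-1}(\sin r)^{n}=2^{-k}(2\sin r)^n .$$

The function $e^{-s}\sin s$ has derivative $e^{-s}(\cos s-\sin s)$, so on $[0,1]$ it is largest at $s=\pi/4$. Hence

$$\ln(2\sin r)\le r+\frac{\ln2}{2}-\frac\pi4\le r-\frac38,$$

because $\ln2<3/4$ and $\pi>3$. Using $\ln2>2/3$ and then the inequality of arithmetic and geometric means, we find

$$-\ln Q\ \ge\ \frac23k+\frac38n-nr\ \ge\ \sqrt{kn}-nr\ =\ \sqrt n\,\big(\sqrt k-r\sqrt n\big).$$

As $k\le n\le N$, each of the last two factors is at least $\sqrt k-r\sqrt N=\sqrt N\,t\pi/a\ge0$. Therefore $Q\le e^{-N(t\pi/a)^2}$. □

*Remark.* The constants leave some room. Since $\pi/4-(\ln2)/2=0.4388\ldots>3/8+1/16$, the same proof gives both theorems with an additional factor $e^{-(N-1)/16}$ on the right.

## 4 Previous lower bounds

The bounds of Ehrenfeucht, Haussler, Kearns and Valiant [3] and of Long [5] provide, for each algorithm, some target on which it fails. Theorems 1 and 2, which concern every target, are due to Maurer and Pontil [6], and I know of no earlier proof of them other than theirs. After the identity (3), that proof has four steps:

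1. A reflection shows that the hypothesis lies in the span of the sample.
2. Invariance of $\sigma$ trades a fixed target and a random subspace for a random target and a fixed subspace.
3. A lemma of Dasgupta and Gupta [2, Lemma 2.2] bounds the lower tail of the length of a projected random unit vector. This lemma is quoted. Its proof passes to Gaussian variables, computes a moment generating function and optimizes a Chernoff bound.
4. A calculus lemma brings that tail bound into the form $e^{-Nt^2}$.

The present proof shares with [6] the identity (3), the idea of randomizing the target and the treatment of the density. A union bound replaces the first step, and the short estimate of $Q$ plays the role of the fourth. The third step, which carries the analytic weight of the original argument, is no longer needed. The only geometric estimate left is the rescaling in Lemma 1.

The individual tools are known. Lower bounds obtained by counting the $2^m$ label vectors under a fixed distribution go back to Benedek and Itai [1], and Long [5] refined the count for half-spaces. Ng [8] used the fact that a rotation invariant algorithm which learns one target must also learn its rotations.

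The closest precedent in method is the work of Li, Zhang and Arora [4]. They combine this symmetry principle with the Benedek–Itai bound and obtain orders of sample complexity from packing numbers. Proposition 1 is a version of that combination which measures caps directly, and so avoids the factor of two in the radius that a packing costs. Union bounds over caps are themselves standard, and [9, Appendix D.1.3] has a recent instance. Lemma 1 is a classical estimate from the theory of spherical codes; see for example [7, Appendix B.2].

What this note adds is the observation that these tools suffice for the exact threshold and the full deviation bound of [6].

## 5 Evaluation of domain knowledge

In [6] the theorem is used to quantify the value of prior information about the target. Counting shortens this application too, and removes the restriction $m<N$.

Suppose first that nothing is known, so that $u\sim\sigma$. For a random target, the covering argument of Proposition 1 needs no symmetry. Put $r_0=2^{-(m-1)/(N-1)}\le1$. By Lemma 1 and $\sin r\le r$, an arbitrary algorithm $f$ comes within angle $r\le r_0$ of the target with probability at most $(r/r_0)^{N-1}$. Hence

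$$\mathbb E_{u\sim\sigma}\mathbb E_{\mathbf x\sim\sigma^m}\,\mathrm{err}_{\sigma,u}\big(f(\mathbf x,u(\mathbf x))\big)\ge\frac1\pi\int_0^{r_0}\Big(1-(r/r_0)^{N-1}\Big)\,dr=\frac{N-1}{\pi N}\,2^{-\frac{m-1}{N-1}}.$$

The corresponding bound in [6] passes through the existence, uniqueness and symmetry of the Bayes-optimal algorithm, none of which is required here.

Suppose instead that the target is known to lie in a finite set $M\subset\mathcal S$, and let $f'$ return a member of $M$ consistent with the sample. A hypothesis with error above $\epsilon$ is consistent with probability at most $e^{-m\epsilon}$. So the error of $f'$ exceeds $\epsilon$ with probability at most $|M|e^{-m\epsilon}$.

Let $f$ be symmetric and $0<\delta<1$, and apply (2) with $r=(2^{-m}\delta)^{1/(N-1)}$. For every $u\in M$, with probability at least $1-\delta$ over $\mathbf x\sim\sigma^m$,

$$\mathrm{err}_{\sigma,u}\big(f(\mathbf x,u(\mathbf x))\big)-\mathrm{err}_{\sigma,u}\big(f'(\mathbf x,u(\mathbf x))\big)\ge\frac1\pi\Big(\frac{\delta}{2^m}\Big)^{\frac1{N-1}}-\frac{\ln(2|M|/\delta)}{m}.$$

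When $\ln(2|M|/\delta)\ll m\ll N$, the guaranteed gain from knowing $M$ is thus close to $1/\pi$.
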